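# Recovery of population history from SNPs with unknown ascertainment

Claude

*Autonomous unpublished manuscript*

Running title: Unknown SNP Ascertainment

## Abstract

We show that SNP ascertainment bias can be undone without knowing how the SNPs were ascertained. The setting is the coalescent with recombination, with a non-parametric demographic history. SNPs are discovered in an unobserved panel, drawn in unknown numbers from the sampled populations, and are retained according to an unknown rule that may discard all rare variants. We prove that the law of the unphased genotypes at the retained SNPs determines the unascertained joint frequency spectrum, up to a factor, on all frequency classes that the panel is able to discover. This includes classes that are never observed. For every such scheme, the law also determines the rooted population tree, without an outgroup or ancestral alleles, and the size history of a single population up to the unit of time.

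In addition, when ancestral alleles are known and the retention probability is an unknown positive function of the sample frequencies, we give an explicit correction of the covariance matrix. It is computed from pairs of linked SNPs and converges at the parametric rate.

## 1 Introduction

Much of what is known about the history of related populations has been inferred from SNP allele frequencies, through their covariances (Pickrell and Pritchard, 2012; Patterson et al., 2012) or their joint spectrum. Let $X\in[0,1]^m$ hold the frequencies of a SNP in $m$ populations, and let $\widehat\mu$ be the mean of its entries. Van Waaij, Li and Wiuf (2022) showed that the average $\widehat V$ over SNPs of
$$XX^t-\widehat\mu^2E,$$
where $E$ is the matrix of ones, locates the root of a population tree without an outgroup. They also introduced a statistic based on pairs of SNPs, and suggested that more could be learnt by combining SNPs.

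The SNPs in a data set are rarely a random selection. They are often discovered in a small panel of individuals, and then filtered on frequency. For example, van Waaij et al. analyse SNPs with minor allele frequency above 5%. This *ascertainment* distorts the spectrum (Clark et al., 2005) and the $F$-statistics (Flegontov et al., 2023). Corrections exist if the protocol is known (Nielsen et al., 2004), if it can be calibrated on resequencing data (Albrechtsen et al., 2010), or if both protocol and history are given a parametric form (Quinto-Cortés et al., 2018). Haplotype patterns and long shared segments have been used because they are less sensitive to ascertainment (Lohmueller et al., 2009; Palamara et al., 2012). We know of no earlier identifiability result in which both the history and the protocol are non-parametric and unknown.

The present paper has two aims. The first is to prove that the retained SNPs alone identify the unascertained spectrum (Theorem 3), the rooted tree and the population size history (Theorem 6). The reason is that two haplotypes occasionally share a very recent ancestor over a long segment. There the genealogy has one leaf less, while the ascertainment rule still sees two haplotypes. Such segments let a rare variant pass for a common one, and make the unobserved panel a copy of observed individuals. The second aim is to construct, for a smaller class of protocols, a corrected version of $\widehat V$ from pairs of linked SNPs (Theorem 7).

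Three earlier ideas enter the proofs. Jenkins and Song (2009) and Jenkins et al. (2015) traced the leading dependence between two loosely linked loci to one early coalescence, the latter by a coupling. We develop this coupling for a growing number of loci and to every polynomial order. The last step of Theorem 6(i) adapts the classical symmetry argument for rooted triples (Pamilo and Nei, 1988). Theorem 7 uses the molecular clock identity behind relative rate tests (Tajima, 1993).

Theorems 3 and 6 concern identifiability. They rely on rare events, and no rate of estimation is claimed for them. Panels from unsampled populations, and pruning of SNPs by linkage disequilibrium, are not covered.

**Notation.** Vectors are columns. We write $e$ for the vector of ones in $\mathbb R^m$, $e_p$ for the $p$th unit vector, $I$ for the identity matrix, and $\mathcal V(A)=A-m^{-2}EAE$. Inequalities between vectors hold entrywise. For a random variable $Z\ge0$, put
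$$\gamma(Z)=\sup\{c\ge0:\mathbb E\exp(cZ)<\infty\}.$$
This number depends only on the law of $Z$.

## 2 Ascertainment of SNPs

**Histories.** We use the structured coalescent with recombination (Hudson, 1983), with time running backwards. There are finitely many populations, of which $1,\dots,m$ are sampled at time $0$. Two lineages in population $p$ coalesce at rate $\lambda_p(t)$, and a lineage migrates from $p$ to $q$ at rate $\lambda_{pq}(t)$. These rates are measurable and bounded by some $\overline\lambda$. At finitely many times, called *pulses*, the lineages change population independently according to a stochastic matrix. This covers splits and admixture events. Recombination and infinite-sites mutation have rates $r>0$ and $\theta>0$ per unit length.

We assume there are $0<t_0<t_\infty$ and $\underline\lambda>0$ such that:

- (H1) In $[0,t_0]$ there is no migration and no pulse, and $\lambda_1,\dots,\lambda_m\ge\underline\lambda$.
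- (H2) From time $t_\infty$, all lineages are in one population, with coalescence rate at least $\underline\lambda$.

None of these quantities is known.

**The spectrum.** Allele 1 is either always the derived allele (*derived coding*), or is chosen by a fair coin at each SNP (*random coding*). The latter describes data without ancestral alleles.

A *pattern* on a set of haplotypes assigns an allele to each of them. Let $z$ be a non-constant pattern. Under derived coding, $\ell_z(s)$ is $\theta$ times the length of the genealogy at position $s$ whose descendants in the set are exactly the carriers of allele 1. Under random coding, it is the mean of this quantity for $z$ and for its complement. In either case, $\ell_z$ is the sum of $\ell_{z'}$ over the extensions $z'$ of $z$ to any given larger set of haplotypes.

If $z$ has $k_p$ ones and $l_p$ zeros in population $p$, write $P(k,l)=\mathbb E\ell_z$. For non-zero $k,l\in\mathbb N_0^m$,
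$$P(k,l)>0,\qquad P(k,l)=P(k+e_p,l)+P(k,l+e_p).\tag{1}$$
Positivity holds because the lineages may all reach $t_\infty$ without coalescing, and then coalesce in any order.

The *sample* has $n_p\ge8$ haplotypes from population $p$, paired into diploid individuals. Put $n=(n_1,\dots,n_m)^t$. A *count vector* is an integer vector $0\le k\le n$ other than $0$ and $n$. We abbreviate $P(k)=P(k,n-k)$. The unascertained joint spectrum is $\binom nkP(k)$, where $\binom nk=\prod_p\binom{n_p}{k_p}$. Without ascertainment, $\widehat V$ estimates a positive multiple of
$$V=\sum_k\binom nkP(k)\,\mathcal V\big(X(k)X(k)^t\big),\qquad X(k)=(k_1/n_1,\dots,k_m/n_m)^t.\tag{2}$$

**Schemes.** The *panel* is a finite, possibly empty, set of further haplotypes from populations $1,\dots,m$ at time $0$. Let $N$ be the total number of haplotypes in the sample and the panel.

A SNP has a pattern $x$ on the sample and a pattern $u$ on the panel. Only the vector $g$ of sample genotypes, with entries in $\{0,1,2\}$, is observed. A SNP that is polymorphic in the sample is retained with probability $a(g,u)$, independently of other SNPs. The panel and the function $a$ form the *scheme*.

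Call $g$ *common* if both alleles occur at least
$$k_0=\tfrac12\min_pn_p-3$$
times in the pooled sample. Our only assumption on $a$ is the following.

- (A) There is a non-empty set $U$ of panel patterns such that, for every common $g$, we have $a(g,u)>0$ if and only if $u\in U$.

Thus a SNP may be rejected outright because it is rare or because of its pattern on the panel. The positive values of $a$ are arbitrary. If the panel is empty, (A) says that $a(g)>0$ for common $g$. Discovery individuals that have been genotyped can be counted as members of the panel.

The *data* are the positions and genotype vectors of the retained SNPs on a chromosome of unbounded length. Given the genealogies, they form a Poisson process with intensity $\Lambda(s)=(\Lambda_g(s))_g$, where
$$\Lambda_g(s)=\sum_{x\text{ with genotypes }g}\ \sum_u a(g,u)\,\ell_{(x,u)}(s).\tag{3}$$

A *model* consists of a history, the rates $r,\theta$ and a scheme. The sample and the coding are fixed. A quantity is *identifiable* if it agrees in any two models that give the data the same law. The two models may have different panels.

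Nothing can be learnt from SNPs taken one at a time.

**Lemma 1.** *Take any two histories. There is a scheme, with an empty panel and with $a>0$ depending only on the count vector, such that a retained SNP under the first history has the same genotype distribution as an unascertained SNP under the second.*

*Proof.* Let $P$ and $P'$ belong to the two histories. Take $a=\varepsilon P'(k)/P(k)$, with $\varepsilon$ so small that $a\le1$. ∎

In particular, ascertainment can make $\widehat V$ point to any tree and any root.

## 3 Combining information along the genome

A *gluing* is a partition $\pi$ of the $N$ haplotypes in which each block lies within one population. Start the coalescent at a single position with one lineage for each block, and let $\mathcal L^\pi$ be the resulting law of the vector $\Lambda$ in (3). It describes a segment over which the haplotypes of each block are identical by very recent descent.

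**Theorem 2.** *The finite set of laws $\mathcal Q=\{\mathcal L^\pi:\pi\text{ is a gluing}\}$ is identifiable.*

The proof is given in Section 5.1.

To see the use of this, take one population and no panel. Let $g$ have $k$ copies of allele 1, and glue the two haplotypes of an individual that is homozygous for that allele. If $a(g)>0$, the mean of $\Lambda_g$ is multiplied by
$$\frac{P(k-1,n-k)}{P(k,n-k)}=1+\frac{P(k-1)}{P(k)}.$$
The unknown $a(g)$ has cancelled, and $P(k-1)$ appears even if all SNPs with $k-1$ copies were discarded. The difficulty in general is that the elements of $\mathcal Q$ are unlabelled, and that the panel is unknown.

A panel pattern $u$ *fits* a count vector $k$ if every panel haplotype carries an allele that, according to $k$, occurs in the sample from its own population. We call $k$ *discoverable* if some $u\in U$ fits it. Otherwise the scheme rejects every variant for which the whole populations lack the alleles that their samples lack according to $k$.

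**Theorem 3.** *Suppose two models give the data the same law. Then they have the same discoverable count vectors, and there is $c>0$ such that their spectra satisfy $P'(k)=cP(k)$ for every discoverable $k$.*

The proof is given in Section 5.2. The factor $c$ is unavoidable, as one may halve $a$ and double $\theta$.

**Corollary 4.** *If all count vectors are discoverable, then the entire joint spectrum, the matrix $V$ and all $F$-statistics are identifiable up to a common positive factor.*

*Proof.* They are linear functions of $(P(k))_k$. ∎

**Example 5.**

(a) With an empty panel, all count vectors are discoverable. The six samples of van Waaij et al. (2022) contain 1202 haplotypes, and the smallest contains 186, so $k_0=90$. A 5% threshold on the pooled sample retains every SNP with at least 61 copies of the minor allele. Hence (A) holds, and the common variants determine the whole spectrum, down to the singletons. For $m=1$, it is enough to retain the seven frequency classes nearest to $n/2$.

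(b) Suppose SNPs are discovered when they are polymorphic in the panel, and are afterwards thinned and filtered in any way allowed by (A). If the panel has at least two haplotypes from each population, all count vectors are discoverable.

(c) Under any scheme, $k$ is discoverable if it is polymorphic in every population that contributes to the panel.

The next result needs no condition on discoverability. In a *tree history*, the populations are the edges of a rooted tree with leaves $1,\dots,m$, together with a population above the root. Every internal node has at least two children. The edges have positive durations and positive coalescence rates, and there is no migration.

**Theorem 6.** *The following hold for every scheme satisfying (A), and under either coding.*

*(i) Among tree histories, the rooted tree topology is identifiable.*

*(ii) Among histories with a single population, the coalescence rate is identifiable up to the unit of time. That is, two models with the same law satisfy $\lambda'(t)=c\lambda(ct)$ for some $c>0$ and almost all $t$.*

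The proof is given in Section 5.3. Part (ii) does not follow from Theorem 3, since even the unascertained spectrum fails to determine the size history (Myers et al., 2008).

## 4 A corrected statistic

In this section, $m\ge2$, the coding is derived, the panel is empty, and $a=a(k)$ is an unknown positive function of the count vector. This is the class of schemes in Lemma 1. We show that allele frequencies at *pairs* of SNPs suffice to remove the bias.

Suppose we observe $M$ independent windows of a fixed length $h>0$. Let
$$Y(k)=(I-E/m)X(k),\qquad \mathcal K=\{k:Y(k)\ne0\}.$$
For $k,k'\in\mathcal K$, let $N_k$ be the number of SNPs with count vector $k$. Let $N_{kk'}$ be the number of ordered pairs of distinct SNPs that lie in the same window and have count vectors $k$ and $k'$. Define the symmetric matrix
$$\widehat G_{kk'}=\frac{N_{kk'}}M\,Y(k)^tY(k').$$
Let $\widehat w$ be a unit eigenvector for its smallest eigenvalue, with non-negative sum, and put
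$$\widehat V_{\mathrm{pair}}=\frac1M\sum_{k\in\mathcal K}\widehat w(k)\,N_k\,\mathcal V\big(X(k)X(k)^t\big).$$

**Theorem 7.** *Let $w(k)=c/a(k)$, $k\in\mathcal K$, where $c>0$ makes $w$ a unit vector. As $M\to\infty$, the pair $(\widehat w,\widehat V_{\mathrm{pair}})$ converges almost surely to $(w,chV)$. Its error, multiplied by $\sqrt M$, converges in distribution to a centred normal vector.*

*Proof.* Let $\ell_k$ be the sum of $\ell_x$ over the patterns with count vector $k$, and let $G=\mathbb E\widehat G$. By the formula for the second factorial moments of a Poisson process, for any vector $v$,
$$v^tGv=\mathbb E\Big\|\int_0^h\sum_{k\in\mathcal K}\psi(k)\,\ell_k(s)\,Y(k)\,ds\Big\|^2,\qquad\psi(k)=v(k)a(k).\tag{4}$$
So $G$ is positive semi-definite. All haplotypes are at the same distance $H(s)$ from their common ancestor. Hence $\sum_k\ell_k(s)X(k)=\theta H(s)e$, and $\sum_k\ell_k(s)Y(k)=0$. It follows that $Gw=0$.

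Conversely, suppose (4) vanishes. For a set $C$ of haplotypes with count vector $k$, put $f(C)=\psi(k)Y(k)$, read as zero if $k\notin\mathcal K$. Any given sequence of mergers occurs, with no recombination in the window, with positive density at all times $t_\infty<t_1<\dots<t_{N-1}$. On this event the integral in (4) is a linear function of the waiting times between mergers. Its coefficients must therefore vanish. This gives
$$\sum_{C\in\rho}f(C)=0$$
for every partition $\rho$ of the sample with at least two blocks.

The partition into singletons gives $\sum_p\psi(e_p)(e_p-e/m)=0$. Thus all $\psi(e_p)$ have a common value $\psi_0$. Comparing with the partition into $C$ and singletons gives $f(C)=\sum_{i\in C}f(\{i\})=\psi_0Y(k)$. Hence $\psi$ is constant on $\mathcal K$, and zero is a simple eigenvalue of $G$.

By (H2), $H(s)$ has an exponential tail, so the number of SNPs in a window has all moments. The law of large numbers and the central limit theorem therefore apply to $\widehat G$ and $(N_k/M)_k$. The eigenvector of a simple eigenvalue depends smoothly on the matrix, so the delta method applies. Finally, $\mathbb EN_k/M=h\,a(k)\binom nkP(k)$, and the terms of (2) with $k\notin\mathcal K$ vanish because $\mathcal V(E)=0$. This identifies the limit. ∎

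Van Waaij et al. (2022) place the root at the bipartition of the populations with the smallest average covariance between the two parts.

**Corollary 8.** *For a tree history whose root has two children, this rule applied to $\widehat V_{\mathrm{pair}}$ almost surely finds the root for all large $M$.*

*Proof.* Let $T_{pq}$ be the coalescence time of two haplotypes from populations $p\ne q$. Then $\sum_k\binom nkP(k)X_p(k)X_q(k)=\theta\,\mathbb E(H-T_{pq})$, so $V_{pq}$ is a constant minus $\theta\,\mathbb ET_{pq}$. The mean $\mathbb ET_{pq}$ is the same for all pairs on opposite sides of the root. It is strictly smaller for other pairs, since they can coalesce below the root. The root bipartition is thus the unique minimiser for $V$, and Theorem 7 applies. ∎

## 5 Proofs

### 5.1 Proof of Theorem 2

Fix a bounded Lipschitz function $F$ of the vector $\Lambda$, and put $f_\pi=\int F\,d\mathcal L^\pi$. Fix an integer $B\ge1$. For large $d$, set
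$$L=\lceil\log d\rceil^2,\qquad K=BL,\qquad\eta=L/d,\qquad\delta=(K+1)\eta.$$
*Site* $j$ is the position $jd$, for $j=1,\dots,K$. Divide the sites into $B$ consecutive segments of $L$ sites, and let $\overline F_b$ be the average of $F(\Lambda(jd))$ over segment $b$. By Lemma 9, the joint law of these averages is identifiable.

We construct random gluings $\pi_1,\dots,\pi_K$ with two properties.

- (a) For each integer $J\ge1$ there is $C_J$, not depending on $B$, such that the following holds for every $\varepsilon>0$ and all large $d$, outside an event of probability at most $d^{-J}$. We have $\pi_j\ne\pi_{j+1}$ for at most $C_J$ values of $j$, and each $\overline F_b$ is within $\varepsilon$ of the average of $f_{\pi_j}$ over segment $b$.
- (b) For each gluing $\pi$ and all large $d$, $\ \mathbb P(\pi_1=\dots=\pi_K=\pi)\ge d^{-N}$.

**These properties imply the theorem.** Call a real number $y$ *visible* if there is an integer $J\ge1$ such that, for every $B$ and $\varepsilon$,
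$$\mathbb P\Big(\max_b|\overline F_b-y|\le\varepsilon\Big)\ge d^{-J}\quad\text{for all large }d.\tag{5}$$
Visibility depends only on the law of the data. By (b), and (a) with $N+1$ in place of $J$, every $f_\pi$ is visible.

Conversely, let $y$ satisfy (5), and take $B>C_{J+1}$. The event in (5) meets the event on which (a) holds with $J+1$ in place of $J$. On the intersection, $\pi_j$ is constant over some segment, so $|y-f_\pi|\le2\varepsilon$ for some $\pi$. As there are finitely many gluings and $\varepsilon$ is arbitrary, $y$ is one of the $f_\pi$.

Thus the set $\{f_\pi\}$ is identifiable for every $F$. Given two models, choose $F$ to have distinct integrals against the finitely many distinct laws in $\mathcal Q\cup\mathcal Q'$. A generic linear combination of functions that separate these laws pairwise will do. If the data have the same law in both models, then $\mathcal Q=\mathcal Q'$.

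**Construction.** Give haplotype $i$ at site $j$ the label $(j,i)$. A lineage is the set of labels to which it is ancestral, and its *leader* is its lexicographically smallest label. Coalescence takes the union of two lineages. Recombination between sites $j$ and $j+1$ separates the labels of a lineage at sites up to $j$ from the rest, and has no effect if one part is empty.

Drive the process by the following independent variables:

- for each pair of labels, a Poisson process of rate $\overline\lambda$ of proposed coalescences;
- for each label and each destination, a Poisson process of rate $\overline\lambda$ of proposed migrations;
- for each label and each gap between consecutive sites, a Poisson process of rate $rd$ of recombinations;
- for each label and each pulse, a uniform variable that decides the destination.

Lineages use the variables of their leaders. Each proposal carries a uniform mark, by which it is accepted with probability equal to the actual rate divided by $\overline\lambda$. This yields the coalescent with recombination at the $K$ sites.

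Call every proposed coalescence or migration a *tick*, whether or not it has any effect. The ticks form a Poisson process of rate $\kappa$, with $\overline\lambda\le\kappa=O(K^2)$. So $\kappa\delta=d^{-1+o(1)}$. Define the stopping time
$$\tau=\inf\{t\ge\delta:\text{there is no tick in }(t-\delta,t]\}.$$
If $\tau<t_0$, let $\pi_j$ be the partition of the haplotypes according to their ancestors at site $j$ at time $\tau$. This is a gluing by (H1). If $\tau\ge t_0$, choose the $\pi_j$ arbitrarily.

**Two good events.** Call a probability *negligible* if it is $o(d^{-c})$ for every $c$. Call a lineage *pure* if all its labels belong to one site.

Let $\Omega_1$ be the event that every recombination process has a point in each interval $(i\eta,(i+1)\eta)$, $i\in\mathbb N_0$, that meets $[0,L]$. Its complement has probability at most $NK^2(d+1)\exp(-rL)$, which is negligible. On $\Omega_1$, during such an interval without ticks, every impure lineage is split at least once. Unless all lineages are pure, the largest number of sites on a lineage therefore decreases. Consequently, on $\Omega_1$,
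$$\text{all lineages are pure after any period of length }\delta\text{ in }[0,L]\text{ without ticks.}\tag{6}$$

Let $\Omega_2$ be the event that at most $J$ ticks in $[0,L]$ occur within $\delta$ of the previous tick or of time $0$. The number of ticks in $[0,L]$ exceeds $R=\lceil8\kappa L\rceil$ with probability at most $\exp(-R)$. The waiting times between ticks are independent, and each is at most $\delta$ with probability at most $\kappa\delta$. Hence
$$\mathbb P(\Omega_2^c)\le\exp(-R)+(R\kappa\delta)^{J+1}=d^{-J-1+o(1)}.$$
On $\Omega_2$, at most $J$ ticks precede $\tau$, and $\tau\le(J+1)\delta<t_0$ for large $d$.

**Before time $\tau$.** For a lineage $\xi$ and a haplotype $i$, let $\xi_i=\{j:(j,i)\in\xi\}$. Initially this set is empty or an interval. Recombination does not increase its number of intervals, and coalescence at most adds two such numbers. So on $\Omega_2$, it consists of at most $2^J$ intervals up to time $\tau$.

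A coalescence of $\xi$ and $\xi'$ can create a difference between the partitions at sites $j$ and $j+1$ only if one of the $2N$ sets $\xi_i,\xi'_i$ contains exactly one of these sites. Hence $\pi_j\ne\pi_{j+1}$ for at most $C_J=4NJ2^J$ values of $j$.

**After time $\tau$.** On $\{\tau<t_0\}$, start for each $j$ a single-site coalescent at time $\tau$ from the blocks of $\pi_j$. Drive it by those variables whose labels all belong to site $j$. Call this the *free genealogy*, and let $\widetilde\Lambda_j$ be its intensity (3). By the strong Markov property, the $\widetilde\Lambda_j$ are independent given the process up to $\tau$.

A single-site coalescent started at time $0$ has no event before a time $t<t_0$ with probability $1-O(t)$. Its branches in $[0,t]$ contribute $O(t)$ to $\Lambda$. The conditional mean of $F(\widetilde\Lambda_j)$ is therefore $f_{\pi_j}+O(\tau)$. By Hoeffding's inequality, except with negligible probability, the averages of $F(\widetilde\Lambda_j)$ and of $f_{\pi_j}$ over each segment differ by at most $\varepsilon/2+O(\tau)$.

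It remains to compare the free and the true genealogies. Call a site *entangled* at a given time if one of its labels lies in an impure lineage. Call it *disturbed* if it is entangled just before some tick or pulse in $(\tau,L]$.

At an undisturbed site $j$, the two genealogies agree on $[\tau,L]$. Indeed, just before each tick or pulse, the lineages carrying site $j$ are pure and have the same leaders in both processes. The variables of site $j$ thus act identically in both. Other ticks, and recombinations, change neither the partition at site $j$ nor the populations of its blocks.

On $\Omega_1\cap\Omega_2$, few sites are disturbed. By (6), a tick or pulse can find a site entangled only if it comes within $\delta$ after a tick. There are at most $J+\nu$ such events, where $\nu$ is the number of pulses. Each follows a run of at most $J+1$ ticks, spaced by at most $\delta$, at whose start all lineages were pure. Each tick entangles at most two further sites. Hence at most $2(J+1)(J+\nu)$ sites are disturbed.

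By (H2), all true and free genealogies reach their common ancestor before time $L$, except with negligible probability. Then $\Lambda(jd)-\widetilde\Lambda_j=O(\tau)$ at undisturbed sites, and the disturbed sites change a segment average by $O(1/L)$. This proves (a).

**Proof of (b).** The gluing $\pi$ is formed by some sequence of $i\le N-1$ mergers. Put $\eta_0=1/(Kd)\le\delta$. With probability at least $\exp(-Nr)$, none of the $N$ initial leaders has a recombination point in $[0,\eta_0]$. Independently, with probability at least
$$\exp(-\kappa(\eta_0+\delta))\,\frac{(\underline\lambda\eta_0)^i}{i!}=d^{-i+o(1)},$$
the only ticks in $[0,\eta_0+\delta]$ are $i$ ticks in $[0,\eta_0]$ whose labels and marks produce these mergers. When both events occur, $\pi_j=\pi$ for all $j$. ∎

### 5.2 Proof of Theorem 3

**Removing the scale of $a$.** Let $T$ be the coalescence time of two lineages that are distinct at time $t_\infty$. Then $\gamma_0=\gamma(T)$ lies in $[\underline\lambda,\overline\lambda]$. Put
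$$\overline\ell_z=\gamma_0\ell_z/\theta,\qquad\overline P=\gamma_0P/\theta.$$
We prove that $\overline P$ is identifiable on the discoverable count vectors.

Say that a law *shows* $g$ if it gives positive probability to $\Lambda_g>0$. By positivity in (1), $\mathcal L^\pi$ shows $g$ exactly when some pattern $(x,u)$, with genotypes $g$ and $a(g,u)>0$, is constant on the blocks of $\pi$.

Suppose $g$ has no heterozygotes, so that it determines $x$, and suppose $\mathcal L^\pi$ shows $g$. Let $U_\pi$ be the set of all $u$ for which $(x,u)$ is constant on the blocks of $\pi$. Let $a_\pi=\max_{u\in U_\pi}a(g,u)>0$. By Lemma 10, for the coalescent started from $\pi$,
$$\gamma(\Lambda_g)\,\Lambda_g=\sum_{u\in U_\pi}\frac{a(g,u)}{a_\pi}\,\overline\ell_{(x,u)}.\tag{7}$$

**A reference SNP.** The *type* of a count vector $k$ is the vector $\omega\in\{0,*,1\}^m$ with $\omega_p=0$ if $k_p=0$, $\omega_p=1$ if $k_p=n_p$, and $\omega_p=*$ otherwise. Fitting and discoverability depend only on the type.

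Fix a type $\omega$. Choose $g$ without heterozygotes, with $0$, $2\lfloor n_p/4\rfloor$ or $n_p$ copies of allele 1 in population $p$, according as $\omega_p$ is $0$, $*$ or $1$. Both alleles occur at least $k_0+2$ times. So $g$ is common, and stays common if one genotype is changed.

Group the sampled individuals into *classes* by population and by allele in $g$. Each entry of a pair $(k,l)$ corresponds to a population and an allele. Call $(k,l)$ *admissible* if each entry lies between 1 and the number of haplotypes in the corresponding class, and is zero if there is no such class.

**Counting blocks from the data.** Fix an admissible pair $(k,l)$. Consider a class, with corresponding entry $b$. Order its individuals, and call the last $\lfloor(b-1)/2\rfloor$ of them *free*. The first individual is never free. Say that a law *passes* $(k,l)$ if, in every class:

1. each free individual, and also the first individual if $b$ is even, is heterozygous in some genotype vector shown by the law;
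2. for each free individual and each other individual of the class, the two are opposite homozygotes in some genotype vector shown by the law.

Suppose $\mathcal L^\pi$ passes $(k,l)$. Then the haplotypes of a free individual lie in two blocks of $\pi$ that meet no other individual of the class. The first individual meets at least one further block, and two if $b$ is even. So the class meets at least $b$ blocks.

Define
$$\Psi(k,l)=\max\ \gamma(\Lambda_g)\,\mathbb E\Lambda_g,$$
where the maximum is over the laws in $\mathcal Q$ that show $g$ and pass $(k,l)$. Such laws are constructed below. By Theorem 2, $\Psi(k,l)$ is identifiable.

**Evaluation of $\Psi$.** Let $\Pi$ be the set of gluings whose law shows $g$. By (A), it contains the partition into singletons. For $\pi\in\Pi$, the elements $u$ of $U_\pi$ correspond to the assignments of alleles to the blocks that lie inside the panel. Let $(k^u,l^u)$ count these blocks by population and allele. For all non-zero $k,l$, put
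$$\Phi_\pi(k,l)=\sum_{u\in U_\pi}\frac{a(g,u)}{a_\pi}\,\overline P(k+k^u,l+l^u).$$
The function $\Phi_\pi$ satisfies (1), and so decreases in $k$ and $l$. Let $(k^\pi,l^\pi)$ count the blocks that meet the sample. By (7), $\gamma(\Lambda_g)\mathbb E\Lambda_g=\Phi_\pi(k^\pi,l^\pi)$ under $\mathcal L^\pi$.

We claim that, for admissible $(k,l)$,
$$\Psi(k,l)=\max_{\pi\in\Pi}\Phi_\pi(k,l).\tag{8}$$
If $\pi\in\Pi$ and $\mathcal L^\pi$ passes $(k,l)$, then $k^\pi\ge k$ and $l^\pi\ge l$. This gives "$\le$".

For the reverse inequality, take any $\pi\in\Pi$ and build a gluing $\sigma$ as follows. In each class, the haplotypes of the individuals that are not free form one *main block*, except that one haplotype of the first individual is left out if $b$ is even. All other sample haplotypes are singletons. The blocks of $\pi$ inside the panel are kept. Every other panel haplotype is glued by $\pi$ to members of exactly one class, and we add it to the main block of that class.

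Then $U_\sigma=U_\pi$, $\Phi_\sigma=\Phi_\pi$ and $(k^\sigma,l^\sigma)=(k,l)$. Choose $u\in U_\pi$ with $a(g,u)>0$, so that $u\in U$. In the pattern $(x,u)$, change the allele of one or two singleton haplotypes of one sampled individual. The result is constant on the blocks of $\sigma$ and has a common genotype vector. By (A), $\mathcal L^\sigma$ shows this vector. These vectors verify conditions 1 and 2. Hence $\mathcal L^\sigma$ passes $(k,l)$, and (8) follows.

By (1), $\sum_{u\in U_\pi}\overline P(k+k^u,l+l^u)=\overline P(k,l)$. Therefore $\Phi_\pi\le\overline P$. There are now two cases.

If $\omega$ is discoverable, take $u\in U$ that fits it. Glue each panel haplotype to a sample haplotype with the same population and allele. This gluing has $U_\pi=\{u\}$, so $\Phi_\pi=\overline P$. By (8),
$$\Psi(k,l)=\overline P(k,l)\quad\text{for all admissible }(k,l).\tag{9}$$

Suppose instead that $\omega$ is not discoverable. Every $U_\pi$ contains a pattern that fits $\omega$, since the blocks inside the panel can be given any alleles. This pattern has $a(g,u)=0$. By positivity in (1),
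$$\Phi_\pi(k,l)<\overline P(k,l)\quad\text{for all }\pi\in\Pi\text{ and all non-zero }k,l.\tag{10}$$

**Comparison of two models.** Take two models that give the data the same law, and mark the second by primes. For each type, they have the same function $\Psi$.

We show that a type $\omega$ discoverable in the first model is discoverable in the second, by induction on the number of entries other than $*$. The type $(*,\dots,*)$ is always discoverable. For any other type, suppose $\omega_p=0$; the case $\omega_p=1$ is symmetric. Replacing this entry by $*$ gives a type $\omega^+$ that is discoverable in the first model, and by induction in both.

Let $(k,l)$ be the smallest admissible pair for $\omega$. Then $(k,l+e_p)$ is admissible for $\omega$, and $(k+e_p,l)$ is admissible for $\omega^+$. Let $\pi$ attain the maximum in (8) at $(k,l)$ in the second model. Apply (9) for $\omega^+$ in both models, then (9) for $\omega$ in the first, and then (8) in the second:
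$$
\begin{aligned}
\overline P{}'(k+e_p,l)&=\overline P(k+e_p,l)=\Psi(k,l)-\Psi(k,l+e_p)\\
&\le\Phi'_\pi(k,l)-\Phi'_\pi(k,l+e_p)=\Phi'_\pi(k+e_p,l).
\end{aligned}
$$
By (10), $\omega$ must be discoverable in the second model. By symmetry, the models have the same discoverable types.

For such a type, (9) shows that $\overline P$ and $\overline P{}'$ agree on admissible pairs. Let $k$ be a count vector of this type. If $k_p$ is smaller than the count of $g$ in population $p$, by $i$ say, apply the identity
$$\overline P(k,l+e_p)=\overline P(k,l)-\overline P(k+e_p,l)$$
$i$ times. If it is larger, do the same with the alleles exchanged. Treating each population in turn expresses $\overline P(k,n-k)$ as a linear combination of values at admissible pairs, with coefficients that do not depend on the model. Hence $\overline P(k)=\overline P{}'(k)$, which is the assertion with $c=\gamma_0\theta'/(\gamma_0'\theta)$. ∎

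### 5.3 Proof of Theorem 6

Let $g$ be the reference vector of Section 5.2 for the type $(*,\dots,*)$. Each class has at least two individuals. Fix a set $A$ of sampled populations. In each $p\in A$, mark one individual of the class with allele 1. For $z\in\{0,1\}^A$, obtain $g^z$ from $g$ by making the marked individual of $p$ homozygous for $z_p$. Every $g^z$ is common.

Partition the sample haplotypes into one block for each marked individual and one block for the rest of each class. Let $\mathcal I$ contain one haplotype from each block, and call its unmarked members *anchors*. Each population has one anchor with allele 1 and one with allele 0. Write $\overline\ell_z$ for the value of $\overline\ell$ at the pattern that $g^z$ induces on $\mathcal I$.

**The joint law of $(\overline\ell_z)_z$ is identifiable.** Take two models that give the data the same law. In the first, extend the partition to a gluing $\pi$ by adding the panel haplotypes to the blocks of the anchors, according to some $u\in U$. By (7),
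$$\gamma(\Lambda_{g^z})\Lambda_{g^z}=\overline\ell_z\quad\text{for all }z.$$

By Theorem 2, some gluing $\pi'$ of the second model has the same law. This law shows every $g^z$. Two members of $\mathcal I$ from the same population differ in some $g^z$, so the members of $\mathcal I$ lie in distinct blocks of $\pi'$. Under both $\pi$ and $\pi'$, their genealogy is therefore that of an ordinary sample. By (7) and the additivity of $\ell$,
$$\gamma(\Lambda'_{g^z})\Lambda'_{g^z}\le\overline\ell{}'_z.$$
The left side has mean $\mathbb E\overline\ell_z$. The pattern on $\mathcal I$ has admissible counts, so this equals $\mathbb E\overline\ell{}'_z$ by (9). Equality thus holds almost surely for every $z$, and $(\overline\ell_z)_z$ and $(\overline\ell{}'_z)_z$ have the same law.

**Proof of (i).** There is nothing to prove for $m\le2$. Let $A$ consist of three populations, with marked haplotypes $i_1,i_2,i_3\in\mathcal I$. Let $t$ be the time at which all three populations have joined. The events
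$$\mathcal E_z=\{\overline\ell_{000}>0,\ \overline\ell_z>0,\ \overline\ell_{111}>0\},\qquad z\in\{110,101,011\},$$
have identifiable probabilities.

A branch that carries one of these patterns has descendants in every population, under either coding. It therefore lies above the root of the population tree. Between the patterns $000$ and $111$, every marked haplotype changes allele, and no anchor does. So on each $\mathcal E_z$, no marked haplotype coalesces with an anchor below the root.

If $i_1,i_2,i_3$ are singleton lineages at time $t$, they are exchangeable from then on. This case contributes equally to the three probabilities. If the three populations meet at a single node, no other case contributes, and the probabilities are equal.

Suppose instead that the first two populations join before $t$. The only other contributing case is that $i_1$ and $i_2$ have coalesced with each other by time $t$. This excludes $\mathcal E_{101}$ and $\mathcal E_{011}$. It occurs together with $\mathcal E_{110}$ with positive probability: let no other coalescence happen before $t_\infty$, and then let the anchors with allele 1 merge with each other, next with $\{i_1,i_2\}$, and next with $i_3$. Hence
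$$\mathbb P(\mathcal E_{110})>\mathbb P(\mathcal E_{101})=\mathbb P(\mathcal E_{011}).$$

The rooted tree on every three populations is therefore identifiable. These triples determine the rooted tree (Semple and Steel, 2003, Section 6.4).

**Proof of (ii).** Take $A=\emptyset$. Then $\mathcal I$ consists of two haplotypes, and $\overline\ell$ is $\gamma_0$ times their coalescence time, under either coding. Its law determines its hazard rate $\lambda(t/\gamma_0)/\gamma_0$ for almost all $t$. ∎

## 6 Auxiliary results

**Lemma 9.** *For any positions $s_1<\dots<s_K$, the joint law of $\Lambda(s_1),\dots,\Lambda(s_K)$ is identifiable.*

*Proof.* Take $h$ so small that the intervals $[s_j,s_j+h]$ are disjoint. Let $N_{jg}$ count the retained SNPs with genotype vector $g$ in the $j$th interval, and let $Z_{jg}$ be the integral of $\Lambda_g$ over it. For $v_{jg}\in(0,1)$,
$$\mathbb E\prod_{j,g}(1-v_{jg})^{N_{jg}}=\mathbb E\exp\Big(-\sum_{j,g}v_{jg}Z_{jg}\Big).$$
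A Laplace transform on an open set determines the law, so the law of $(Z_{jg})$ is identifiable. Almost surely, the genealogy is constant near each $s_j$. Thus $Z_{jg}/h\to\Lambda_g(s_j)$ as $h\to0$. ∎

**Lemma 10.** *Let $g$ have no heterozygotes, and suppose $\mathcal L^\pi$ shows $g$. In the notation of Section 5.2, $\gamma(\Lambda_g)=\gamma_0/(\theta a_\pi)$ under $\mathcal L^\pi$.*

*Proof.* Take two sample haplotypes with different alleles in $g$, and let $T'$ be their coalescence time. Under either coding, $\Lambda_g\le a_\pi\ell_x\le a_\pi\theta T'$. Since $T'$ is stochastically smaller than $T$, we get $\gamma(\Lambda_g)\ge\gamma_0/(\theta a_\pi)$.

Let $u\in U_\pi$ attain $a_\pi$. With positive probability, exactly two lineages remain at time $t_\infty+1$, ancestral to the ones and to the zeros of $(x,u)$. Given this, their coalescence time $T''$ has the law of $T$ conditioned on $T>t_\infty+1$. Under either coding,
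$$\Lambda_g\ge a_\pi\theta\,(T''-t_\infty-1).$$
Neither the conditioning nor the shift changes which exponential moments are finite. Hence $\gamma(\Lambda_g)\le\gamma_0/(\theta a_\pi)$. ∎

## References

Albrechtsen, A., F. C. Nielsen and R. Nielsen (2010): Ascertainment biases in SNP chips affect measures of population divergence. *Mol. Biol. Evol.*, 27, 2534–2547.

Clark, A. G., M. J. Hubisz, C. D. Bustamante, S. H. Williamson and R. Nielsen (2005): Ascertainment bias in studies of human genome-wide polymorphism. *Genome Res.*, 15, 1496–1502.

Flegontov, P., et al. (2023): Modeling of African population history using f-statistics is biased when applying all previously proposed SNP ascertainment schemes. *PLoS Genet.*, 19, e1010931.

Hudson, R. R. (1983): Properties of a neutral allele model with intragenic recombination. *Theor. Popul. Biol.*, 23, 183–201.

Jenkins, P. A., P. Fearnhead and Y. S. Song (2015): Tractable diffusion and coalescent processes for weakly correlated loci. *Electron. J. Probab.*, 20. arXiv:1405.6863.

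Jenkins, P. A. and Y. S. Song (2009): Closed-form two-locus sampling distributions: accuracy and universality. *Genetics*, 183, 1087–1103.

Lohmueller, K. E., C. D. Bustamante and A. G. Clark (2009): Methods for human demographic inference using haplotype patterns from genomewide single-nucleotide polymorphism data. *Genetics*, 182, 217–231.

Myers, S., C. Fefferman and N. Patterson (2008): Can one learn history from the allelic spectrum? *Theor. Popul. Biol.*, 73, 342–348.

Nielsen, R., M. J. Hubisz and A. G. Clark (2004): Reconstituting the frequency spectrum of ascertained single-nucleotide polymorphism data. *Genetics*, 168, 2373–2382.

Palamara, P. F., T. Lencz, A. Darvasi and I. Pe'er (2012): Length distributions of identity by descent reveal fine-scale demographic history. *Am. J. Hum. Genet.*, 91, 809–822.

Pamilo, P. and M. Nei (1988): Relationships between gene trees and species trees. *Mol. Biol. Evol.*, 5, 568–583.

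Patterson, N., et al. (2012): Ancient admixture in human history. *Genetics*, 192, 1065–1093.

Pickrell, J. K. and J. K. Pritchard (2012): Inference of population splits and mixtures from genome-wide allele frequency data. *PLoS Genet.*, 8, e1002967.

Quinto-Cortés, C. D., A. E. Woerner, J. C. Watkins and M. F. Hammer (2018): Modeling SNP array ascertainment with Approximate Bayesian Computation for demographic inference. *Sci. Rep.*, 8, 10209.

Semple, C. and M. Steel (2003): *Phylogenetics*. Oxford University Press.

Tajima, F. (1993): Simple methods for testing the molecular evolutionary clock hypothesis. *Genetics*, 135, 599–607.

van Waaij, J., Z. Li and C. Wiuf (2022): Estimation of the covariance structure from SNP allele frequencies. arXiv:2201.09098.
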